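# On obviously strategyproof covering: one direction per component suffices, up to a square

Claude

*Autonomous unpublished manuscript*

## Abstract

An obviously strategyproof (OSP) procurement mechanism may run an ascending clock for some agents and a descending clock for others. We ask how much this freedom helps deterministic mechanisms minimize social cost in covering problems, that is, set systems closed under supersets.

Let $\rho$ be the best approximation ratio that OSP mechanisms attain for a given problem on all finite domains of positive costs. We prove a dichotomy for *every* connected covering problem. Either $\rho$ is exactly the best ratio of a forward greedy algorithm, or $\sqrt q\le\rho\le q$. Here $q$ is the largest number of agents that one agent can replace, and plain reverse greedy is $q$-approximate. General covering problems reduce to their components.

As a consequence, two graph parameters determine the ratio of path auctions on each 2-connected undirected network, up to a polynomial and a logarithmic factor. Small domains behave differently. With three types per agent, every covering problem with $n$ agents has a $3\sqrt n$-approximate OSP mechanism. On some networks, a fourth type raises the ratio from at most $6$ to at least $n/8$.

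## 1 Introduction

A dominant strategy is of little use to a bidder who cannot recognize it. Li [2017] therefore called a mechanism *obviously strategyproof* if, at each decision, the worst result of honest play is no worse than the best result of a deviation. A buyer who needs a feasible set of suppliers has two basic ways to meet this requirement.

- In a *descending* auction, also called deferred acceptance or reverse greedy, a supplier is asked whether her cost is the highest one still possible. If so, she is discarded.
- In an *ascending* auction, or forward greedy, she is asked whether her cost is the lowest one still possible. If so, she is bought.

Deferred-acceptance auctions can approximate poorly [Dütting et al., 2017]. Ferraioli, Meier, Penna and Ventre [2018] asked whether the format or OSP itself is to blame. They showed that combining the two directions helps for scheduling with three types per agent. For three types, they also characterized the set systems whose *exact* optimum is OSP-implementable. Ferraioli, Penna and Ventre [2021] later proved that every OSP mechanism for a set system is essentially such a combination.

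This describes the available mechanisms, but it does not say how well a given problem can be approximated. The designer can still choose each agent's direction separately and adaptively.

**An illustrative example (path auctions).** Join two terminals by $k$ short paths of two edges each and by two long paths of $k$ edges each. Each edge has a private cost. We must buy a set of edges that connects the terminals.

An ascending auction is defeated by the short paths: it may buy one edge of each before finding that its partner is expensive. A descending auction is defeated by the long paths: it may abandon a path with one expensive edge for a path with $k$ of them. Both lose a factor $\Omega(k)$.

The natural remedy is to descend until one short path is left, and then ascend on the three remaining paths. This is 6-approximate, and with three types per edge it is OSP. We show that with four types *no* OSP mechanism has ratio below $k/2$. Our main result explains this failure in general. Once the domains are rich enough, any connected problem containing an obstacle for each direction is hard for all OSP mechanisms, however far apart the obstacles lie.

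### 1.1 Our contribution

All mechanisms in this paper are deterministic, and neither payments nor running time are restricted. A *covering problem* $\mathcal F$ is a set system in which supersets of feasible sets are feasible. It is *connected* if it does not split into independent problems on disjoint sets of agents.

We compare three numbers:

- $\rho(\mathcal F)$, the best ratio that OSP mechanisms guarantee on all finite domains of positive costs;
- $g(\mathcal F)$, the same quantity for forward greedy algorithms;
- $q(\mathcal F)$, the largest number of agents that one agent can replace after some others have been bought or discarded.

Reverse greedy with one common price is $q(\mathcal F)$-approximate.

> **Main Theorem on Covering Problems (informal).** *For every connected covering problem, either $\rho=g$, or $\sqrt q\le\rho\le q$. Both ends of this interval are tight up to constants.*

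Thus one can always fix a single direction for each component in advance. If it is the ascending one, nothing is lost. If it is the descending one, the textbook algorithm at most squares the ratio. The theorem gives no formula for $g$. It does reduce lower bounds for all OSP mechanisms to lower bounds for greedy algorithms, and it suffices to prove those on a subproblem.

The proof treats the direction of an agent as a property of her payments, which subproblems inherit. The opening moves of a mechanism force one direction on a structured set of agents. Connectivity then carries that direction to every connected subproblem.

We apply the theorem to undirected networks with $n$ edges. Let $L$ be the length of a longest cycle. Let $w$ be the largest number of parallel two-edge paths between the terminals in a minor of the network.

> **Main Theorem on Path Auctions (informal).** *On every 2-connected network, $\sqrt\mu\le\rho\le\mu^2(1+\log_2n)$, where $\mu=\min\{w,L-1\}$. If exactly a path must be bought, the best ratio lies between $\sqrt{L-1}$ and $L-1$.*

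Finally, Ferraioli et al. [2018] asked how much one extra type can hurt. We answer this for covering problems. The worst-case ratio is $\Theta(\sqrt n)$ with two or three types per agent. In the example above, a fourth type takes the ratio from a constant to $\Theta(n)$, the largest possible order. Here different agents may have different domains.

### 1.2 Related work

The closest results are the characterization of exact optimality on three types [Ferraioli et al., 2018] and the descriptions of binary OSP mechanisms as personal-clock auctions [Li, 2017] and two-way greedy algorithms [Ferraioli et al., 2021]. The last two show that a *single* agent cannot change direction while her outcome is undecided. Lemmas 4 and 5 below restate that fact in the form we need, with proofs. Our new point is that, on rich domains, a bounded ratio ties the directions of *different* agents together.

For related machines, Ferraioli and Ventre [2023] proved lower bounds of $n/2+1$ with four types and $n$ with five.

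Deferred-acceptance auctions are due to Milgrom and Segal [2020]. Their performance has mostly been studied for welfare under downward-closed constraints [Kim, 2015; Dütting et al., 2017; Christodoulou et al., 2022]. There the worst-case ratio of randomized clock auctions is $\Theta(\log n/\log\log n)$ [Afshinmehr et al., 2026]. Zhang [2026] showed that access to the opposite direction improves it exponentially. Those bounds concern the worst set system, whereas our dichotomy applies to each system and to social cost.

We use the standard language of minors and blockers [Edmonds and Fulkerson, 1970]. Our forward greedy algorithms are adaptive priority algorithms [Borodin et al., 2003] that know the set system. Proposition 2 adapts the classical quotient analysis of reverse greedy [Korte and Monma, 1979]. The ascending phases in Sections 5 and 6 use the primal-dual method [Bar-Yehuda and Even, 1981; Goemans and Williamson, 1995].

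## 2 Preliminaries

A *covering problem* consists of a set $E$ of $n$ agents and a nonempty family $\mathcal F\subseteq2^E$ of feasible sets, closed under supersets. Agent $e$ has a private cost $c_e$, her *type*, from a finite set $D_e$ of positive reals. We write $c(S)=\sum_{e\in S}c_e$ and $\mathrm{OPT}(c)=\min_{S\in\mathcal F}c(S)$. We abbreviate $S\cup\{e\}$ by $S+e$ and $S\setminus\{e\}$ by $S-e$.

**Obvious strategyproofness.** A mechanism is a finite rooted tree. Each node $u$ has a current domain $D(u)=\prod_eD_e(u)$, which at the root is $\prod_eD_e$. At an internal node one agent $e$ *moves*: the children partition $D_e(u)$ into at least two nonempty parts, and the other domains stay the same. Each leaf specifies a feasible set and payments.

For a profile $c$, let $p_e(c)$ be the payment to $e$. Let $f_e(c)=1$ if $e$ is selected (she *wins*) and $f_e(c)=0$ otherwise (she *loses*). Two profiles of $D(u)$ *diverge* at $u$ if they belong to different children. The mechanism is *OSP* if

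$$p_e(a)-a_ef_e(a)\ \ge\ p_e(b)-a_ef_e(b)\tag{1}$$

whenever $a$ and $b$ diverge at a node where $e$ moves.

A type $x\in D_e(u)$ *sometimes wins* at $u$ if $e$ wins on some profile of $D(u)$ with $c_e=x$. It *always wins* if she wins on all such profiles. We use the same words for losing.

**Approximation.** A mechanism is *$r$-approximate*, for $r\ge1$, if its output always costs at most $r\cdot\mathrm{OPT}(c)$. We may *restrict* a mechanism to a product subset of any $D(u)$ by pruning its tree. This preserves OSP and the ratio.

Let $\rho(\mathcal F)$ be the supremum, over finite sets $D$, of the best OSP ratio on $D^E$. By restriction, allowing different domains for different agents gives the same value.

When $r$ is fixed, $x\ll y$ means $rnx<y$. We often use the following remark. If all members of some feasible set have type at most $x$, and $x\ll y$, then an $r$-approximate mechanism selects nobody of type at least $y$.

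**Minors and components.** Let $Z,X\subseteq E$ be disjoint, with $E\setminus X\in\mathcal F$. *Contracting* $Z$ and *deleting* $X$ gives the *minor*

$$\mathcal F/Z\backslash X=\{S\subseteq E\setminus(Z\cup X):S\cup Z\in\mathcal F\}.$$

Write $\mathcal F[U]=\mathcal F/(E\setminus U)$.

A *cut* is a set $K$ with $E\setminus K\notin\mathcal F$. A set is feasible exactly when it meets every minimal cut. The *components* of $\mathcal F$ are those of the hypergraph on $E$ formed by the minimal cuts. We call $\mathcal F$ *connected* if it has at least two agents and only one component.

**Fact 1.**

(a) *A set $S$ is feasible if and only if $S\cap U\in\mathcal F[U]$ for every component $U$. A set $U$ is a union of components if and only if, for all $S$,*
$$S\cup U\in\mathcal F\ \text{ and }\ S\cap U\in\mathcal F[U]\quad\Longrightarrow\quad S\in\mathcal F.\tag{2}$$

(b) *Each component of $\mathcal F/Z$ lies in a component of $\mathcal F$. A component of $\mathcal F$ that avoids $Z$ is a component of $\mathcal F/Z$.*

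(c) *Every connected minor of $\mathcal F$ is a minor of $\mathcal F[U]$ for some component $U$.*

(d) *If $\mathcal F$ is connected, then each $E-e$ is feasible and each $e$ lies in a minimal feasible set.*

*Proof.* The minimal cuts of $\mathcal F/Z$ are the minimal cuts of $\mathcal F$ that avoid $Z$. This gives (b), the first claim of (a), and (2) for unions of components. If a minimal cut $K$ meets both $U$ and its complement, then $S=E\setminus K$ violates (2).

Each minimal cut of a minor lies in a minimal cut of $\mathcal F$. So the agents of a connected minor lie in one component, and (c) follows from (a).

In (d), agent $e$ belongs to a minimal cut $K\neq\{e\}$. Hence $\{e\}$ is not a cut, and $(E\setminus K)+e$ is feasible while $E\setminus K$ is not. ∎

Let $\Pi(\ell_1,\dots,\ell_m)$ be the path auction on parallel paths of lengths $\ell_1,\dots,\ell_m$. Its minimal feasible sets have these sizes and partition the agents. It is connected for $m\ge2$. Define

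$$q(\mathcal F)=\max\{b:\Pi(1,b)\text{ is a minor of }\mathcal F\},\qquad\lambda(\mathcal F)=\max\{\sqrt{ab}:\Pi(a,b)\text{ is a minor of }\mathcal F\}.$$

Both are $1$ if no such minor exists. Note that $\lambda\ge\sqrt q$.

**Greedy algorithms.** During an execution, let $\underline c_e$ and $\overline c_e$ be the smallest and largest types that $e$ has not denied.

A *forward greedy algorithm* repeatedly chooses an unbought agent $e$, depending on all earlier answers, and asks whether $c_e=\underline c_e$. It buys her if she says yes. It outputs the bought set, which must be feasible. Define $g(\mathcal F)$ like $\rho(\mathcal F)$, but over these algorithms. Buying agents in increasing order of type until the set is feasible shows that $g\le n$.

To make such an algorithm OSP, let $H$ be the largest type. Pay each winner $H$ and each loser $H-\underline c_e$. Honest play yields at least $H-c_e$, and a deviation yields at most $H-c_e$.

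*Reverse greedy* lowers a common price through all the types. At each price it scans the remaining agents in a fixed order. If the remaining set is feasible without $e$, it asks whether $c_e$ equals the price, and discards her if so. It outputs the remaining set. Winners are paid $\overline c_e$ and losers nothing. Honest play yields at least $0$ and a deviation at most $0$, so this too is OSP.

**Proposition 2.** *Reverse greedy outputs a minimal feasible set and is $q(\mathcal F)$-approximate.*

The proof is in Appendix A.

## 3 Options and directions in OSP mechanisms

The two payment rules above offer different guarantees. In the first, an agent can fall back on selling at a fixed price. In the second, she can fall back on leaving.

**Definition 3 (options).** Agent $e$ has a *sell option* if there is $\alpha$ such that $p_e(c)-c_ef_e(c)\ge\alpha-c_e$ for all $c$, with equality whenever she wins. She has a *quit option* if there is $\beta$ such that $p_e(c)-c_ef_e(c)\ge\beta$ for all $c$, with equality whenever she loses. She has an option *at $u$* if she has it in the restriction to $D(u)$.

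Options survive every restriction.

**Lemma 4.** *The following hold for each agent $e$ of an OSP mechanism.*

(a) *If a winning profile $a$ and a losing profile $b$ diverge at a move of $e$, then $a_e<b_e$.*

(b) *Let $e$ move at $u$, and let $u'$ be a child. If she wins on some profile of $D(u)\setminus D(u')$, she has a sell option at $u'$. If she loses on some such profile, she has a quit option at $u'$.*

(c) *If $e$ has both options, then $a_e\le b_e$ for every winning profile $a$ and losing profile $b$.*

*Proof.* For (a), inequality (1) gives $p_e(a)-a_e\ge p_e(b)\ge p_e(a)-b_e$, and $a_e\ne b_e$.

For (b), let $d$ be the profile in question, and take $p_e(d)$ as $\alpha$ or $\beta$. For $c\in D(u')$, inequality (1) for the pair $(c,d)$ is the required lower bound. If $f_e(c)=f_e(d)$, then (1) for $(d,c)$ gives $p_e(d)\ge p_e(c)$, so equality holds.

For (c), the options give $\alpha-a_e\ge\beta\ge\alpha-b_e$. ∎

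Part (a) is two-cycle monotonicity in the sense of Ferraioli et al. [2018]. Parts (b) and (c) together correspond to cycles of length four.

**Lemma 5.** *Let $e$ move at $u$ in an OSP mechanism. Suppose that $x<y$, type $x$ sometimes loses at $u$, and type $y$ sometimes wins at $u$. Then all her types in $[x,y]$ lead to the same child $u'$, and one of the following holds.*

- ***Up move.*** *Every type leading to another child is below $x$ and always wins at $u$. She has a sell option at $u'$, and no quit option at $u$.*
- ***Down move.*** *Every type leading to another child is above $y$ and always loses at $u$. She has a quit option at $u'$, and no sell option at $u$.*

*Proof.* By Lemma 4(a), the two witnessing profiles lie in the same child $u'$. By (c), she does not have both options at $u'$. By (b), the profiles of $D(u)\setminus D(u')$ are therefore all winning or all losing. Part (a) places their types below $x$ in the first case and above $y$ in the second. An option at $u$ would persist at $u'$, which gives the remaining claims. ∎

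**Definition 6.** For $A,B\subseteq E$, define $\rho(\mathcal F;A,B)\in[1,\infty]$ like $\rho(\mathcal F)$, but over OSP mechanisms in which all agents of $A$ have sell options and all agents of $B$ have quit options.

**Lemma 7.** *If $\mathcal G$ is a minor of $\mathcal F$ with agent set $U$, then $\rho(\mathcal G;A\cap U,B\cap U)\le\rho(\mathcal F;A,B)$.*

*Proof.* Let $\mathcal G=\mathcal F/Z\backslash X$. If $\emptyset\in\mathcal G$, select nobody and pay nothing.

Otherwise fix $D$ and $r>\rho(\mathcal F;A,B)$. Take an $r$-approximate mechanism with the required options on the types $D\cup\{\eta,H\}$, where $\eta<\min D$ and $\max D\ll H$. Fix the agents of $Z$ at $\eta$ and those of $X$ at $H$. Nobody in $X$ is selected, so the selected part of $U$ is feasible for $\mathcal G$. Its ratio is at most $r(1+n\eta/\min D)$. Let $\eta\to0$. ∎

### 3.1 Warm-up: using options to bound the approximation guarantee

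**Proposition 8.** *$\rho(\Pi(a,b);\emptyset,E)\ge\sqrt{ab}$.*

*Proof.* Suppose the value is below some $r<\sqrt{ab}$. Give the $a$ edges of the first path the types $\{\eta,\varepsilon,\sqrt b\}$, and the $b$ edges of the second the types $\{\eta,\varepsilon,\sqrt a\}$. Here $\eta\ll\varepsilon<1$, and $\eta$ is sufficiently small. Take an $r$-approximate mechanism in which everyone has a quit option.

An edge of type $\varepsilon$ loses when all others have type $\eta$. Now give one edge of the first path her top type, the rest of that path type $\eta$, and the second path its top types. The paths cost $\sqrt b+(a-1)\eta$ and $\sqrt{ab}\sqrt b$, so she wins. By symmetry, every top type sometimes wins.

So the root is not a leaf, and Lemma 5 applies to its mover. She cannot move up, since she has a quit option. She cannot move down, since nothing lies above her top type. This is a contradiction. ∎

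## 4 Covering problems

### 4.1 Key concepts

Call a nonempty set $Q$ *redundant* if $S-y\in\mathcal F$ for every feasible $S\supseteq Q$ and every $y\in Q$. Cuts are where an ascending auction can start, and redundant sets are where a descending auction can start. We treat the two cases together, using the following notation for $y\in Q$:

$$\mathcal F_y=\mathcal F/y\ \text{ in the cut case},\qquad\mathcal F_y=\mathcal F\backslash y\ \text{ in the redundant case}.$$

In both cases $\mathcal F/Q=\mathcal F_y/(Q-y)$. In particular, $\mathcal F_y[U]=\mathcal F[U]$ whenever $U$ avoids $Q$.

Buying or discarding $y$ can separate part of the problem from $Q$. The next lemma says that no part is separated for all choices of $y$.

**Lemma 9.** *Let $\mathcal F$ be connected, and let $Q$ be a cut or a redundant set. For every component $U$ of $\mathcal F/Q$, there is $y\in Q$ such that the component of $\mathcal F_y$ containing $U$ meets $Q$.*

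*Proof.* Suppose not. By Fact 1(b), $U$ is then a component of every $\mathcal F_y$. We show that $U$ satisfies (2) in $\mathcal F$. This contradicts connectivity, since $\emptyset\ne U\neq E$.

Let $S\cup U\in\mathcal F$ and $S\cap U\in\mathcal F[U]$. In the cut case, $S\cup U$ meets $Q$, so we can choose $y\in S\cap Q$. In the redundant case, choose $y\in Q\setminus S$ if possible, and any $y\in Q$ otherwise.

In each case $(S-y)\cup U\in\mathcal F_y$. Applying (2) in $\mathcal F_y$ gives $S-y\in\mathcal F_y$. Hence $S\in\mathcal F$. ∎

### 4.2 Necessary conditions

**Observation 10.** *Consider an $r$-approximate mechanism for a connected problem. Suppose that at node $u$ every agent has the types $l_1\ll l_2<h_0\ll h_1$. Then, for each agent, $l_2$ sometimes loses and $h_0$ sometimes wins at $u$.*

*Proof.* We use Fact 1(d). Agent $e$ of type $l_2$ loses when everyone else has type $l_1$. For the other claim, take a minimal feasible set $S\ni e$. Give $e$ type $h_0$, the rest of $S$ type $l_1$, and all others type $h_1$. The output must be $S$. ∎

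**Lemma 11 (opening moves).** *Let $\mathcal F$ be connected and $\rho(\mathcal F;A,B)<\infty$. Then at least one of the following exists:*

- *a cut $Q$ with $\rho(\mathcal F;A\cup Q,B)=\rho(\mathcal F;A,B)$;*
- *a redundant set $Q$ with $\rho(\mathcal F;A,B\cup Q)=\rho(\mathcal F;A,B)$.*

*Proof.* There are finitely many alternatives. If all had strictly larger value, we could choose $r>\rho(\mathcal F;A,B)$ below all their values, and let $D$ be the union of domains witnessing this. So it suffices to fix $D$ and $r>\rho(\mathcal F;A,B)$, and to construct an $r$-approximate mechanism on $D^E$ for some alternative.

Enlarge $D$ by the types

$$l_0\ll l_1\ll l_2<\min D,\qquad\max D<h_0\ll h_1\ll\dots\ll h_{n+1}.$$

Take an $r$-approximate mechanism on the enlarged domain, with the options required by $A$ and $B$. Call a node *wide* if every agent still has all the types in $[l_1,h_1]$.

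By Observation 10, a wide node is not a leaf, and Lemma 5 applies there with $x=l_2$ and $y=h_0$. Start at the root and keep passing to the child $u'$ of that lemma. Stop at the first node $v$ that is not wide.

We have $D^E\subseteq D(v)$, so we can restrict the mechanism to $D^E$. In this restriction, agents who moved up during the walk have sell options, and agents who moved down have quit options. It remains to find $Q$. The last move removed either $l_1$ or $h_1$.

*The last move removed $l_1$.* Let agent $e$ make this move at node $u$. Her type $l_1$ always wins at $u$. Let $Q\ni e$ consist of all agents who moved up during the walk. Everyone outside $Q$ still has type $l_0$ at $u$. Give them $l_0$, and give $Q$ type $l_1$. If $E\setminus Q$ were feasible, $e$ would lose. So $Q$ is a cut.

*The last move removed $h_1$.* Let $Q_j$ consist of the agents who lack at least one of $h_1,\dots,h_j$ at $v$. All of them moved down. Since $\emptyset\ne Q_1\subseteq\dots\subseteq Q_{n+1}$, some $j\le n$ satisfies $Q_j=Q_{j+1}$. Call this set $Q$.

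Let $S\supseteq Q$ be feasible and let $y\in Q$. At some wide node $u$ of the walk, $y$ gave up a type $h_i$ with $1\le i\le j$. That type always loses at $u$. Give $y$ type $h_i$, the rest of $S$ type $l_1$, and everyone else type $h_{j+1}$. This profile belongs to $D(u)$, because agents outside $S$ are outside $Q_{j+1}$. The output avoids both $y$ and $E\setminus S$. Thus $S-y$ is feasible, and $Q$ is redundant. ∎

**Theorem 12 (directions cannot be mixed).** *If $\mathcal F$ is connected and both $A$ and $B$ are nonempty, then $\rho(\mathcal F;A,B)=\infty$.*

*Proof.* Take a counterexample with the fewest agents. By Lemma 11, we may enlarge $A$ or $B$ so that $A$ contains a cut $Q$ or $B$ contains a redundant set $Q$. By Observation 10 and Lemma 4(c), the sets $A$ and $B$ are disjoint.

Choose an agent $d$ from the one that does not contain $Q$. Apply Lemma 9 to the component of $\mathcal F/Q$ containing $d$. It gives $y\in Q$ and a component $U'$ of $\mathcal F_y$ that contains $d$ and meets $Q$.

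The problem $\mathcal F_y[U']$ is connected, has fewer agents, and has agents in both $A$ and $B$. By Lemma 7 it is a smaller counterexample. ∎

For connected $\mathcal F$, define

$$\rho^\uparrow(\mathcal F)=\min_e\rho(\mathcal F;\{e\},\emptyset),\qquad\rho^\downarrow(\mathcal F)=\min_e\rho(\mathcal F;\emptyset,\{e\}).$$

The payment rules of Section 2 give $\rho^\uparrow\le g$ and $\rho^\downarrow\le q$. Lemma 11 with $A=B=\emptyset$ gives

$$\rho(\mathcal F)=\min\{\rho^\uparrow(\mathcal F),\rho^\downarrow(\mathcal F)\}.\tag{3}$$

Each of the two quantities constrains only one agent. Nevertheless, the constraint reaches minors that do not contain her.

**Lemma 13.** *If $\mathcal G$ is a connected minor of a connected problem $\mathcal F$, then $\rho^\uparrow(\mathcal G)\le\rho^\uparrow(\mathcal F)$ and $\rho^\downarrow(\mathcal G)\le\rho^\downarrow(\mathcal F)$.*

*Proof.* Fix $*\in\{\uparrow,\downarrow\}$ and induct on $n$. Apply Lemma 11 to the pair $(A,B)$ attaining $\rho^*(\mathcal F)$. Theorem 12 excludes the alternative of the opposite direction. For $\uparrow$, we obtain a cut $Q$ with $\rho(\mathcal F;Q,\emptyset)\le\rho^\uparrow(\mathcal F)$. For $\downarrow$, we obtain a redundant set $Q$ with $\rho(\mathcal F;\emptyset,Q)\le\rho^\downarrow(\mathcal F)$. By Lemma 7, the claim holds for every connected minor that has an agent in $Q$.

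Suppose then that $\mathcal G=\mathcal F/Z\backslash X$ with $Q\subseteq Z\cup X$. We first check that $\mathcal G$ is a minor of some $\mathcal F_y$.

- A cut cannot be deleted entirely, so in the cut case take $y\in Q\cap Z$.
- In the redundant case take $y\in Q\cap X$ if possible. Otherwise $\mathcal G$ is a minor of $\mathcal F/Q$, and any $y\in Q$ works.

By Fact 1(c), $\mathcal G$ is a minor of $\mathcal F_y[U]$ for a component $U$ of $\mathcal F_y$. If $U$ avoids $Q$, it is a component of $\mathcal F/Q$. Lemma 9 then gives a component $U'\supseteq U$ of some $\mathcal F_{y'}$ that meets $Q$. Moreover, $\mathcal F_y[U]=\mathcal F_{y'}[U]$ is a minor of $\mathcal F_{y'}[U']$.

Either way, $\mathcal G$ is a minor of a connected minor $\mathcal F'$ that has fewer than $n$ agents, one of them in $Q$. By induction, $\rho^*(\mathcal G)\le\rho^*(\mathcal F')\le\rho^*(\mathcal F)$. ∎

### 4.3 The main result (and the mechanism)

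**Lemma 14.** *If $\mathcal F$ is connected, then $\rho^\downarrow(\mathcal F)\ge\lambda(\mathcal F)$.*

*Proof.* By Lemma 13, it suffices to show $\rho^\downarrow(\Pi(a,b))\ge\sqrt{ab}$. Let $P_1,P_2$ be the two paths, and let $Q$ be redundant, say with $y\in Q\cap P_1$. Then $(Q\cup P_1)-y$ is feasible, so $P_2\subseteq Q$. By symmetry, $P_1\subseteq Q$.

So the only possible redundant set is $E$. Lemma 11 and Theorem 12 give $\rho^\downarrow(\Pi(a,b))=\rho(\Pi(a,b);\emptyset,E)$. Now apply Proposition 8. ∎

**Lemma 15.** *If $\mathcal F$ is connected, then $\rho^\uparrow(\mathcal F)=g(\mathcal F)$.*

*Proof.* We prove $g\le\rho^\uparrow$ by induction on $n$. Fix $D$, a number $r>\rho^\uparrow(\mathcal F)$, and $0<\eta<\min D$. By Lemma 13 and induction, every connected minor with fewer agents has an $r$-approximate forward greedy algorithm on the types $D$.

*The auxiliary mechanism.* There are finitely many minors. So Theorem 12 provides a finite set $W$ of types with the following property:

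> (†) No connected minor of $\mathcal F$, including $\mathcal F$, has a $2r$-approximate OSP mechanism on the types $W$ in which some agent has a sell option and some agent has a quit option.

Scaling $W$ preserves (†). We can therefore arrange that

$$l_1:=\max D\ll l_2<\min W\le\max W<h_0\ll h_1.$$

Let $M$ be an $r$-approximate OSP mechanism on the types $D'=D\cup W\cup\{\eta,l_2,h_0,h_1\}$ in which some agent $e_0$ has a sell option. The true profile $c$ lies in $D^E$. The types above $\max D$ serve only to constrain $M$.

*The simulation.* Our forward greedy algorithm walks down the tree of $M$. Each agent is *active*, *bought* or *parked*. Let $Y$ be the bought set. Each inactive agent has an assigned type $\tilde c_e\le c_e$, with equality if she is bought. We *mark* $e_0$, and every agent who moves while active. At the current node $u$ we maintain four invariants.

1. The active agents form a union of components of $\mathcal F/Y$. Each of these has at least two agents, including a marked one.
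2. An active agent $e$ has at $u$ every type of $D'$ that is at least $\underline c_e$. Here $\underline c_e$ is her smallest undenied type in $D$.
3. A marked active agent has a sell option at $u$. An unmarked active agent still has all of $D'$, and has not been questioned.
4. Each inactive agent has her assigned type at $u$. For a bought agent, this type always wins at $u$.

The invariants hold at the root, with everyone active.

Suppose that an active component $U$ exists. Fix inactive agents at their assigned types, and active agents outside $U$ at $l_1$. All these types are at most $l_1$. The two profiles from Observation 10, formed for $\mathcal F[U]$, show that $l_2$ sometimes loses and $h_0$ sometimes wins for every agent of $U$. So $u$ is not a leaf.

If the mover at $u$ is inactive, follow her assigned type. Otherwise let the mover be $e$, in the active component $U$. Apply Lemma 5 with $x=l_2$ and $y=h_0$.

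The move cannot be a down move. If it were, then at $u'$ agent $e$ would have a quit option and a marked agent of $U$ would have a sell option. Restrict the agents of $U$ to $W$, and fix the others as above. The result is an OSP mechanism for $\mathcal F[U]$. Its cost is at most $r(\mathrm{OPT}_{\mathcal F[U]}+nl_1)\le2r\,\mathrm{OPT}_{\mathcal F[U]}$, contrary to (†).

So $e$ moves up. Let $\theta$ be her largest type that does not lead to $u'$. This type always wins at $u$. So does every smaller type in $D_e(u)$: by Lemma 5 if it does not lead to $u'$, and by Lemma 4(a) if it does. Ask $e$, in increasing order, about her undenied types in $D$ that are at most $\theta$.

- If she denies all of them, go to $u'$.
- If she confirms one, buy her and go to the child containing $c_e$. Then park every active component of the new $\mathcal F/Y$ that violates invariant 1. If it is a single agent $d$, set $\tilde c_d=\underline c_d$. Otherwise it has no marked agent, and all its members are assigned $\eta$.

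Both cases preserve the invariants. Each step descends the tree, so eventually no active agent remains. By invariant 4, $M$ selects all of $Y$ on the profile $\tilde c$. Hence

$$c(Y)\le r\cdot\mathrm{OPT}(\tilde c).$$

*Completing the solution.* By Fact 1(b), the parked components are the components of the final $\mathcal F/Y$. Those with one agent can be ignored, since $\mathcal F$ has no cut of size one. Let $U_1,\dots,U_k$ be the others. Each $\mathcal F[U_i]$ is a connected minor with fewer than $n$ agents, none of whom has been questioned. Run its $r$-approximate forward greedy algorithm. By Fact 1(a), the set of all bought agents is now feasible.

Let $S$ be optimal for $c$. Since $S\cap U_i\in\mathcal F[U_i]$, the total cost is at most

$$r\Big(c\big(S\setminus\textstyle\bigcup_iU_i\big)+n\eta\Big)+r\sum_ic(S\cap U_i)\ \le\ r\Big(1+\frac{n\eta}{\min D}\Big)\mathrm{OPT}(c).$$

Let $\eta\to0$ and $r\to\rho^\uparrow(\mathcal F)$. ∎

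**Theorem 16.** *For every connected covering problem,*

$$\rho(\mathcal F)=\min\{g(\mathcal F),\rho^\downarrow(\mathcal F)\},\qquad\text{where}\quad\sqrt{q(\mathcal F)}\le\lambda(\mathcal F)\le\rho^\downarrow(\mathcal F)\le q(\mathcal F).$$

*For an arbitrary covering problem, $\rho(\mathcal F)$ is the maximum of $\rho(\mathcal F[U])$ over its components $U$. In particular, on every finite domain, ratio $\rho(\mathcal F)^2$ is achieved by running either a forward greedy algorithm or reverse greedy on each component.*

*Proof.* The first claim combines (3), Proposition 2, and Lemmas 14 and 15.

For the second, Lemma 7 gives the lower bound. For the upper bound, run mechanisms for the components one after another. By Fact 1(a), their outputs form a feasible set and their optima add up to $\mathrm{OPT}$.

For the last claim, reverse greedy is optimal on a component with one agent. On every other component, $\min\{g,q\}\le\rho^2$ by the first claim. ∎

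## 5 Path auctions

A *network* is an undirected graph $G$ with distinct terminals $s,t$, without loops but possibly with parallel edges. The agents are its $n$ edges. The family $\mathcal F_G$ consists of the edge sets that connect $s$ and $t$. Deletion and contraction in $G$ correspond to the same operations in $\mathcal F_G$.

**Lemma 17.** *Suppose that every contraction of $G$ keeping $s$ and $t$ distinct has an $s$–$t$ cut consisting of at most $k$ classes of parallel edges. Then $g(\mathcal F_G)\le k$.*

*Proof.* Start with prices $\pi_e=0$. While the bought edges are infeasible, contract them, ignore loops, and choose such a cut. Raise the prices on the cut at unit rate until one of its edges has $\pi_e=\underline c_e$. Then question that edge.

We always have $\pi_e\le c_e$, with equality for bought edges. Let $\tau$ be the total time spent raising prices. Every $s$–$t$ path meets every chosen cut, so $\mathrm{OPT}\ge\tau$. At most one edge from each parallel class is ever bought, since the others then become loops. So the bought edges cost at most $k\tau$. ∎

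### 5.1 Parallel paths

**Proposition 18.** *Let $m\ge2$ and $\ell_1\ge\dots\ge\ell_m\ge2$. For $\Pi(\ell_1,\dots,\ell_m)$,*

$$\rho=\min\{g,\sqrt{\ell_1\ell_2}\}\qquad\text{and}\qquad(m+1)/2\le g\le m.$$

*Proof.* Lemma 17 gives $g\le m$. By Lemmas 13 and 15, it suffices to prove the lower bound on $g$ when all lengths are two. Use the types $\{1,m+1\}$. On each path, let the first edge questioned have type $1$. Let the second have type $m+1$, except on the last path to have both edges questioned, where it has type $1$. These answers are always consistent with an optimum of $2$. The algorithm buys either an expensive edge or $m+1$ cheap ones.

Lemma 14 gives $\rho^\downarrow\ge\sqrt{\ell_1\ell_2}$. For the matching mechanism, give an edge $e$ on path $i$ the score $\overline c_e\sqrt{\ell_i}$. Repeatedly ask an edge of largest score whether $c_e=\overline c_e$, and discard her path if so. Stop when one path $i$ remains, and pay as in reverse greedy.

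Let $\sigma$ be the score at the last discard. Path $i$ costs at most $\sigma\sqrt{\ell_i}$, and every other path $j$ costs at least $\sigma/\sqrt{\ell_j}$. So $\rho^\downarrow=\sqrt{\ell_1\ell_2}$, and Theorem 16 applies. ∎

This shows that the interval in Theorem 16 is tight. For $q\ge2$ and sufficiently many short paths, $\Pi(q,2,\dots,2)$ has $\rho=\sqrt{2q}<g$, while $\Pi(q,q,2,\dots,2)$ has $\rho=q<g$. Both have $q(\mathcal F)=q$.

### 5.2 Two-connected networks

The *width* of a network is the largest $w$ for which there are disjoint connected vertex sets $V_s\ni s$, $V_t\ni t$ and $C_1,\dots,C_w$, with each $C_i$ adjacent to both $V_s$ and $V_t$. Taking minors does not increase it. The next lemma is proved in Appendix B.

**Lemma 19.** *Let $w\ge1$. A network without parallel edges, with at most $n$ edges and width at most $w$, has at most $w^2(1+\log_2n)$ edge-disjoint $s$–$t$ paths.*

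**Theorem 20.** *Let $G$ be a 2-connected network with at least three vertices, width $w$, and longest cycle of length $L$. Then*

$$\min\Big\{\frac{w+1}2,\sqrt{L-1}\Big\}\ \le\ \rho(\mathcal F_G)\ \le\ \min\{w^2(1+\log_2n),\,L-1\}.$$

*If the output must be exactly an $s$–$t$ path, the best OSP ratio over all finite domains lies in $[\sqrt{L-1},\,L-1]$.*

*Proof.* We first show that $\mathcal F_G$ is connected. The vertices of a 2-connected graph can be ordered from $s$ to $t$ so that every other vertex has an earlier and a later neighbor [Lempel et al., 1967]. All prefixes and suffixes of this order are connected. So the edges leaving a proper prefix form a minimal cut, and these cuts cover all edges. Consecutive cuts share an edge, since otherwise the vertex between them would be a cut vertex.

Two disjoint paths link $s$ and $t$ to a longest cycle. This gives a minor $\Pi(a,L-a)$, so $\lambda\ge\sqrt{L-1}$. It also shows that $w\ge1$. Conversely, a minor $\Pi(1,b)$ yields a cycle of length at least $b+1$ in $G$, so $q\le L-1$.

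If $w\ge2$, there is a minor $\Pi(2,\dots,2)$ with $w$ paths. Lemmas 13 and 15 and Proposition 18 then give $g\ge(w+1)/2$. For $w=1$ this bound is trivial. Next apply Lemma 19 and Menger's theorem to each contraction of $G$, after merging parallel edges. By Lemma 17, $g\le w^2(1+\log_2n)$. The first claim now follows from Theorem 16.

For the second claim, the upper bound holds because reverse greedy outputs a path. For the lower bound, run the walk from the proof of Lemma 11 on an $r$-approximate mechanism that outputs only paths.

Suppose that $e$ moves up, so one of her types below $l_2$ always wins. Give her that type. For any $s$–$t$ path $S$, give $S-e$ type $l_1$ and all remaining edges type $h_1$. The output is a path inside $S+e$ that contains $e$. So both ends of $e$ lie on every $s$–$t$ path, and by 2-connectivity $e$ joins $s$ to $t$.

Such edges do not form a cut of $G$. Hence the walk ends with a down move, for every $D$. As in Lemma 11, it follows that the best ratio is at least $\rho^\downarrow(\mathcal F_G)\ge\sqrt{L-1}$. ∎

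Since $(w+1)/2\ge\sqrt w$, this implies the bounds stated in the introduction.

## 6 Small domains

In this section, different agents may have different domains.

### 6.1 Three-value domains are easier

Consider an algorithm that asks only two kinds of questions: whether $c_e=\underline c_e$, selecting $e$ if so, and whether $c_e=\overline c_e$, rejecting her if so. It may ask one agent both kinds. Such an algorithm has the property in Lemma 4(a).

With at most three types, this property suffices for OSP [Ferraioli et al., 2018]. Indeed, pay each winner a median type of her domain, and each loser nothing. That type is indifferent, the type below it wants to win, and the type above it wants to lose. Inequality (1) follows.

**Theorem 21.** *If $n\ge4$ and each agent has at most three types, every covering problem has a $3\sqrt n$-approximate OSP mechanism. For infinitely many $n$, some path auction with two types admits no OSP ratio below $\sqrt n/4$.*

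*Proof.* The lower bound is in Appendix C. For the upper bound, let $\sigma=\sqrt n$. Maintain a bought set $Y$, a discarded set $X$, and the set $R$ of remaining agents. Also maintain prices $\pi_e$ and a time $\tau$, all initially zero. A *completion* is a set $T\subseteq R$ with $Y\cup T\in\mathcal F$.

As soon as some completion satisfies $\overline c(T)\le2\sigma\tau$, stop and output $Y\cup T$. Until then, repeat the following.

1. Suppose there are weights $z\ge0$ on $R$ with $z(R)\le\sigma$ and $z(T)\ge1$ for every completion $T$. Raise $\tau$ at rate $1$ and each $\pi_e$ at rate $z_e$, until some $e\in R$ has $\pi_e=\underline c_e$. Ask whether this is her type, and buy her if so.
2. Otherwise take $e\in R$ with the largest $\overline c_e$. Ask whether this is her type, and discard her if so.

In step 2, the minimax theorem gives a distribution over completions in which each agent appears with probability below $1/\sigma\le1/2$. The expected size is below $n/\sigma=\sigma$. By Markov's inequality, some completion $T$ avoids $e$ and has at most $2\sigma$ members. Thus $\overline c(T)\le2\sigma\overline c_e$. In particular, a completion always exists. Every question removes a type or an agent, so the algorithm terminates.

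If $e$ is discarded, then $T\cap R$ remains a completion until the next discard. During that period, the stopping rule keeps $\tau\le c_e$. Agents are discarded in nonincreasing order of type. So at the end $\tau\le c_e$ for all $e\in X$, and every feasible set meeting $X$ costs at least $\tau$.

If a feasible set $S$ avoids $X$, then $S\cap R$ was a completion at all times. Hence $c(S)\ge\pi(S)\ge\tau$. In both cases we get $\mathrm{OPT}\ge\tau$.

Finally, $c(Y)=\pi(Y)\le\sigma\tau$, and the completion that is output costs at most $2\sigma\tau$. ∎

### 6.2 Four-value domains are hard

**Theorem 22.** *Let $k\ge3$, and consider $\Pi(k,k,2,\dots,2)$ with $k$ short paths, so that $n=4k$. Every domain with at most three types per agent admits a 6-approximate OSP mechanism. Some domain with four types per agent admits no OSP ratio below $n/8$.*

*Proof.* For the upper bound, question the short edges from the largest type downwards. Discard a path at its first yes, until one short path is left. It costs at most twice as much as any other short path. Then apply Lemma 17 to the three remaining paths.

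For the lower bound, let $N=n^2$ and call the long paths $P$ and $P'$. Use these domains:

| Edges | Types |
|---|---|
| short | $1,\ N^5,\ N^6,\ N^7$ |
| on $P$ | $N,\ N^3,\ N^5,\ N^7$ |
| on $P'$ | $N^2,\ N^4,\ N^5,\ N^7$ |

Suppose an OSP mechanism has ratio $r<k/2$. Then $x\ll Nx$ for all $x>0$.

In a restriction of the mechanism, call a short path *fresh* if both its edges have all four types. Call it *closed* if both types are fixed and one of them is $N^7$. A *position* is a restriction in which each long edge has her three lowest types, each long edge lacking $N^7$ has a quit option, and one of the following holds.

- **(I)** Each short path is fresh or closed, and at least one is fresh. Every closed path has an edge that always wins.
- **(II)** All short paths but one are closed. On that one, one edge is fixed at $1$. The other has the types $\{1,N^5,N^6\}$ and a quit option.

The whole mechanism is a position. Take a position with the fewest profiles.

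For each long edge, type $N^5$ sometimes wins. To see this, give the rest of her path types at most $N^3$, the other long path type $N^5$, and each short edge her highest remaining type. Her path costs less than $2N^5$, while every other path costs at least $kN^5$.

*Case 1: all edges of one long path have quit options.* Suppose this path is $P$. Fix the short edges at their highest remaining types. Restrict $P$ to $\{N,N^3,N^5\}$ and $P'$ to $\{N^2,N^5\}$.

Type $N^5$ still sometimes wins. Type $N^3$ on $P$ and type $N^2$ on $P'$ sometimes lose. So someone must move. By Lemma 5, an edge of $P'$ cannot move at all. An edge of $P$ could only move up, which her quit option forbids. This is a contradiction.

If the path is $P'$, argue in the same way with $\{N^2,N^4,N^5\}$ on $P'$ and $\{N^3,N^5\}$ on $P$.

*Case 2: otherwise.* Now each long path has an edge that retains type $N^7$. The lowest type of any long edge loses when a short path has types $(1,1)$. So someone moves at the root. If she is a long edge, Lemma 5 says that she moves down, giving up $N^7$ and gaining a quit option. This produces a smaller position.

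So the mover $e$ is a short edge. Her type $N^5$ loses when all of $P$ has type $N$. Her type $N^6$ wins when her partner has type $1$ and all other edges have their highest types. In a position of kind (II), Lemma 5 therefore allows her no move. In a position of kind (I), there are two possibilities.

If she moves down, pass to the child where she has $\{1,N^5,N^6\}$. Fix her partner at $1$, and the edges of all other fresh paths at $N^7$. This is a smaller position of kind (II).

If she moves up, her type $1$ always wins. Another fresh path must exist. Otherwise at least $k$ edges would win on a profile with optimum $2$. Fix $e$ at $1$ and her partner at $N^7$. This is a smaller position of kind (I).

Every possibility leads to a contradiction. ∎

## 7 Conclusions

For deterministic mechanisms on rich domains, the approximability of a covering problem is governed by forward and reverse greedy, one per component. Mixing directions can give a large gain when agents have three types. Over all finite domains, it can at best take a square root of the ratio.

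Three questions remain. The square is necessary when we compare with plain reverse greedy, but we do not know whether the *best* descending auction is always within a constant factor of $\rho^\downarrow$. We also lack a combinatorial estimate of $g$ for general covering problems, like the one Section 5 gives for networks. Finally, our results say nothing about the expected cost of randomized mechanisms.

## A Postponed proof about reverse greedy

*Proof of Proposition 2.* We first claim that if $T$ is a minimal feasible set of $\mathcal F/Z$ and $S\in\mathcal F/Z$, then $|T|\le q|S|$. We induct on $|S|$. If $S$ is empty, so is $T$.

Otherwise take $a\in S$, and let $T'\subseteq T-a$ be a minimal feasible set of $\mathcal F/(Z+a)$. By induction, $|T'|\le q(|S|-1)$. It remains to show that $J=T\setminus T'$ has at most $q$ members.

If $a\in T$, minimality of $T$ gives $J=\{a\}$. If $a\notin T$ and $J\neq\emptyset$, contract $Z\cup T'$ and delete all other agents outside $J+a$. The minimal feasible sets of this minor are $\{a\}$ and $J$. So $|J|\le q$, which proves the claim.

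Now let $T$ be the output of reverse greedy, and let $S$ be optimal. For $\theta\ge0$, put $Z_\theta=\{e:c_e\le\theta\}$. An agent $e\in T\setminus Z_\theta$ was indispensable when she was scanned at price $c_e$. At that moment, all of $T\cup Z_\theta$ was still present. So $T\setminus Z_\theta$ is a minimal feasible set of $\mathcal F/Z_\theta$. Taking $\theta=0$ shows that $T$ is minimal. The claim gives

$$c(T)=\int_0^\infty|T\setminus Z_\theta|\,d\theta\le q\int_0^\infty|S\setminus Z_\theta|\,d\theta=q\,c(S).\qquad∎$$

## B Postponed proof about networks

*Proof of Lemma 19.* A *configuration* consists of:

- disjoint connected vertex sets $V_s\ni s$ and $V_t\ni t$;
- subsets $X_s\subseteq V_s$ and $X_t\subseteq V_t$, each of size at most $w$;
- edge-disjoint paths from $X_s$ to $X_t$ whose inner vertices avoid $V_s\cup V_t$.

We claim that if a configuration has more than $jw^2$ paths, then these paths use at least $2^j$ edges. This is clear for $j=0$.

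For $j\ge1$, drop the paths that are single edges. There are at most $w^2$ of them, so more than $(j-1)w^2$ paths remain. Let $H$ be the union of the remaining paths with their endpoints removed. Let $N_s$ and $N_t$ be the sets of their first and last inner vertices.

By Menger's theorem, some vertex set $X$ meets every $N_s$–$N_t$ path in $H$, and there are $|X|$ vertex-disjoint such paths. Each of these contains exactly one vertex of $X$. They can serve as the sets $C_i$ in the definition of width, so $|X|\le w$.

Cut each remaining path of the configuration at its first vertex in $X$, and keep the initial part. Enlarge $V_t$ by the final part of each Menger path, starting from its vertex in $X$. The enlarged set is connected. It avoids the inner vertices of the initial parts, since otherwise $H-X$ would contain an $N_s$–$N_t$ path. So the initial parts form a configuration, with $X$ in place of $X_t$.

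Symmetrically, the parts that start at the last vertex in $X$ form a configuration. The two configurations use disjoint sets of edges, and each has more than $(j-1)w^2$ paths. The claim follows by induction.

Apply the claim with $V_s=\{s\}$, $V_t=\{t\}$ and $j=\lfloor\log_2n\rfloor+1$. ∎

## C Postponed proof about two-value domains

*Proof of the lower bound in Theorem 21.* Let $k$ be even. Take $k$ parallel paths of $k$ edges each, with types $\{1,k\}$, so that $n=k^2$. Suppose an OSP mechanism has ratio $r<k/4$.

We restrict the mechanism repeatedly. Whenever an edge moves at the root, fix her type at $1$. When half of a path has been fixed in this way, fix its other edges at $k$ and call the path *dead*.

Suppose at least two paths are alive. Let $e$ be an unfixed edge, on a path $P$. Give $e$ type $k$, the rest of $P$ type $1$, and all other unfixed edges type $k$. Then $P$ costs less than $2k$, while every other path costs at least $k^2/2$. So the output contains $P$ and no other path.

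The output is therefore not constant, and some edge moves at the root. Her type $k$ sometimes wins. By Lemma 4(a), her type $1$ always wins.

When only one path is alive, at least $(k-1)k/2$ edges always win. Giving that path type $1$ makes the optimum $k$. The ratio is then at least $(k-1)/2\ge k/4$, a contradiction. ∎
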